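# Multiple Passes versus Local Replay for Stochastic Gradient Descent on Hard Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

On hard least-squares problems, Pillaud-Vivien, Rudi and Bach showed that averaged stochastic gradient descent (SGD) reaches the minimax rate after a number of passes that grows polynomially with the sample size $n$. We ask how many of these passes can be saved by repeating observations locally, from a buffer of size $B$. Under the assumptions of their theorem, we determine up to logarithmic factors the best rate that data-independent SGD schedules attain with $P$ passes and a buffer of size $B$.

The answer has two thresholds. Below the first, which is polynomial in $n$, the buffer saves no passes. A single pass is optimal only beyond the second, which always exceeds $\sqrt n$, whereas easy problems need no buffer. The obstruction is a bias that is specific to misspecified models and that no decay of the step-size removes.

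## 1 Introduction

Running SGD for several passes increases the total step-size that each observation receives. It also leaves a long delay between two uses of the same observation. The delay is expensive, because the data must be either stored or read again. Many systems therefore repeat observations shortly after reading them, through data echoing, experience replay, or several epochs on each shard of the data.

The hard problems of [1] are a natural place to measure what is lost in this way, since repetition improves the rate of convergence there. They are described by three exponents:

- (a) $\alpha>1$, the decay of the eigenvalues of the covariance matrix;
- (b) $r>0$, the regularity of the best linear predictor;
- (c) $\mu\geq1/\alpha$, which bounds the leverage of individual inputs.

When $\mu\alpha<2r\alpha+1<\alpha$, it is proved in [1] that averaged SGD attains the rate $n^{-2r\alpha/(2r\alpha+1)}=t_*^{-2r}$ after
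$$t_*=n^{\alpha/(2r\alpha+1)}\ \text{ iterations, that is, }\ K=t_*/n\ \text{ passes.}$$
That theorem does not require the linear model to be correct.

We determine how far $K$ can be reduced in the same generality. Let
$$\nu=\frac{\mu+1/\alpha}{2},\qquad B_*=\big(n^{1-1/\alpha}K^{\mu}\big)^{1/(2-2\nu)}.$$
With a buffer of $B\leq B_*$ observations, the number of passes that is necessary and sufficient for the minimax rate is, up to logarithmic factors,
$$\min\Big\{K,\ (B_*/B)^{(1-\nu)/\nu}\Big\}.$$
The lower bound allows arbitrarily many updates, mini-batches, any bounded nonnegative step-sizes, and any data-independent rule for reading and replaying observations.

Since $B_*\geq\sqrt n$, the memory needed by one-pass SGD jumps at the boundary between easy and hard problems. One observation suffices on the easy side [2], and more than $\sqrt n$ are needed on the hard side.

## 2 Least-squares regression in finite dimension

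Let $(x,y)$ have distribution $\rho$, and let $\Phi$ map inputs to a Euclidean space $\mathcal H$ of arbitrary dimension. Without loss of generality, $\Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)]$ is invertible. Let $\theta_*$ minimize $\mathbb E(y-\langle\theta,\Phi(x)\rangle)^2$. The excess risk of $\theta$ is $\|\theta-\theta_*\|_\Sigma^2$, where $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$.

### 2.1 Main assumptions

We use the assumptions of [1], with their constants set to one by rescaling $\Phi$ and $y$.

- **(A1)** The observations $(x_i,y_i)_{i\leq n}$ are independent with law $\rho$.
- **(A2)** Almost surely, $\|\Phi(x)\|\leq1$, $|y|\leq1$ and $|y-\langle\theta_*,\Phi(x)\rangle|\leq1$.
- **(A3)** Almost surely, $\langle\Phi(x),\Sigma^{\mu-1}\Phi(x)\rangle\leq1$.
- **(A4)** $\operatorname{tr}\Sigma^{1/\alpha}\leq1$.
- **(A5)** $\|\Sigma^{1/2-r}\theta_*\|\leq1$.

Let $\mathcal P$ be the class of all such problems. We work throughout in the region
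$$1\leq\mu\alpha<2r\alpha+1<\alpha, \tag{1}$$
where $r<1/2$ and $\mu<1$. The constants $c,C>0$ depend only on $(\alpha,r,\mu)$ and may change from line to line.

The *misspecification* is the function $\xi(x)=\mathbb E[y|x]-\langle\theta_*,\Phi(x)\rangle$. It satisfies $\mathbb E[\xi(x)\Phi(x)]=0$ and $\|\xi\|_\infty\leq1$. The latter bound is Assumption (A6) of [1] with $q=\infty$.

### 2.2 Related work

**Multiple passes.** Rates for multi-pass SGD appear in [3] for easy problems and in [1] for hard ones. Scaling laws for data reuse in sketched linear regression are derived in [4]. These algorithms sample from the whole data set at every step.

**Local repetition.** Data echoing [5] and minibatch-prox [7] take several steps on each batch. For smooth Lipschitz convex losses, [6] shows that echoing reduces the optimization error while keeping a statistical term of order $n^{-1/2}$. These upper bounds do not use source or capacity conditions.

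**Bias from repetition.** Local optimization is known to reweight the data, in federated averaging [8] and in block Kaczmarz methods [9]. Constant-step SGD on Markovian data is also biased under misspecification [10]. Our lower bound builds on this mechanism. To our knowledge, it was not known that the bias is unavoidable over all schedules, nor what it costs in passes and memory.

**Other recursions.** Momentum with long memory [11] and momentum with a low-rank preconditioner [12] improve the rate of a single pass. The work [12] includes a matching lower bound for its class of methods, in a well-specified model. Memory lower bounds for general algorithms are studied in [13], which also asks about trade-offs between memory and the number of reads. Our results concern the SGD recursion and do not bound these other methods.

## 3 Averaged SGD with local replay

Let $P\geq1$, $1\leq B\leq n$ and $L=nP$. A **$(P,B)$-schedule** starts from $\theta_0=0$ and an empty buffer. It interleaves at most $L$ reads with any finite number $t$ of updates.

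- **Read:** one of the $n$ observations is copied into the buffer. Observations may be evicted at any time, and the buffer never holds more than $B$ of them.
- **Update:** for $u=1,\dots,t$,
$$\theta_u=\theta_{u-1}+\sum_{i\text{ in the buffer}}\gamma_{u,i}\big(y_i-\langle\theta_{u-1},\Phi(x_i)\rangle\big)\Phi(x_i),\qquad\gamma_{u,i}\geq0,\quad\sum_i\gamma_{u,i}=\gamma_u\leq1.$$
- **Output:** a convex combination $\hat\theta=\sum_{u=0}^t\pi_u\theta_u$ such that
$$\sum_u\pi_u\Gamma_u\geq\Gamma/4,\qquad\text{where }\Gamma_u=\gamma_1+\dots+\gamma_u\text{ and }\Gamma=\Gamma_t. \tag{2}$$

The numbers $t,\gamma_u,\pi_u$ are deterministic. The reads, the evictions and the weights $\gamma_{u,i}$ may be random, but are independent of the data.

Condition (2) says that the output does not discard most of the run. It always holds for the last iterate. It holds for uniform and tail averages when the step-sizes are non-increasing.

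Schedules include data echoing, shuffle buffers, first-in-first-out and reservoir replay, and local epochs. The algorithm of [1] can be run as a $(K,1)$-schedule or as a $(1,n)$-schedule.

### 3.1 Convergence rate and optimal number of passes

Let $\mathcal R(n,P,B)$ be the infimum over $(P,B)$-schedules of $\sup_{\mathcal P}\mathbb E\|\hat\theta-\theta_*\|_\Sigma^2$.

**Theorem 1.** *Assume (1), and define*
$$h_B=\big(L^{\nu}B^{1-\nu}\big)^{1/(r+\nu)},\qquad h_*=\min\big\{t_*,\ \max\{L,h_B\}\big\}.$$
*For all $n\geq C$, $P\geq1$ and $1\leq B\leq n$,*
$$\frac{c}{\log^4n}\,h_*^{-2r}\ \leq\ \mathcal R(n,P,B)\ \leq\ C\,h_*^{-2r}\log^4n.$$
*Moreover, $\mathcal R(n,P,B)=\Theta\big(n^{-2r\alpha/(2r\alpha+1)}\big)$ whenever $P^\nu B^{1-\nu}\geq B_*^{1-\nu}\log^2n$.*

**Sketch of proof.** A risk of order $h^{-2r}$ requires a total step-size of order at least $h$. If $h\gg L$, a counting argument shows that a constant fraction of this total is spent on bursts of repetitions of single observations. We construct a problem on which every burst pushes one slow coordinate in the same wrong direction. This push is computed to first order in the scale of that coordinate. Markov's inequality for polynomials then gives a bound at a positive scale.

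For the upper bound, we regard the whole trajectory as the solution of one linear equation. Its operator is a sum of independent terms, one per observation, so it concentrates despite the repetitions. The full proof is in the Appendix.

**Passes saved by a buffer.** Up to logarithmic factors, Theorem 1 gives the following conclusions.

- If $B\leq t_*^{r/(1-\nu)}$, all $K$ passes of [1] are needed for the minimax rate.
- If $t_*^{r/(1-\nu)}\leq B\leq B_*$, the optimal number of passes is $(B_*/B)^{(1-\nu)/\nu}$.
- One pass suffices if and only if $B\geq B_*$. We always have $\sqrt n<B_*<n$. When $\mu=1/\alpha$, the threshold is $B_*=\sqrt n\,K^{1/(2\alpha-2)}$.

For instance, the hardest synthetic experiment of [1] has $\alpha=3$, $r=1/6$ and $\mu=1/3$. For the class with these exponents we obtain:

| Buffer size | Passes needed for the rate $n^{-1/2}$ |
|---|---|
| $B\leq n^{3/8}$ | $n^{1/2}$ |
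| $n^{3/8}\leq B\leq n^{5/8}$ | $n^{5/4}/B^2$ |
| $B\geq n^{5/8}$ | $1$ |

## 4 The bias of local replay

Theorem 1 rests on matching upper and lower bounds for one term of the risk.

### 4.1 Local epochs on shards

Let $n,P,B,k$ be powers of two, and split the data into $n/B$ shards of size $B$. *Sharded SGD* makes $P$ passes over the shards. After reading a shard, it cycles through it $k$ times in a fixed order, using one observation per update and a constant step-size $\gamma$. It makes $T=kL$ updates and returns the average $\bar\theta$ of $\theta_0,\dots,\theta_{T-1}$.

Write $h=\gamma T$ for the total step-size, $g=\gamma kB$ for the step-size spent on one visit to a shard, and $\Lambda=1+\log_2T$.

**Theorem 2.** *If $h\geq1$ and $\max\{\gamma,\ g^\mu/B,\ h^\mu/n\}\leq c\Lambda^{-6}$, then for every problem in $\mathcal P$,*
$$\mathbb E\|\bar\theta-\theta_*\|_\Sigma^2\leq C\left[h^{-2r}+\frac{h^{1/\alpha}}{n}+\|\xi\|_\infty^2\,\Lambda^4\Big(\gamma^2+\frac{g^{2\nu}}{B^2}\Big)\right].$$

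The first two terms are the usual bias and variance. The last one vanishes when the model is well specified, so the jump to $\sqrt n$ is caused by misspecification. The following example shows how this term arises.

**Example 1 (a problem with two time scales).** Let $\mathcal H=\mathbb R\times\mathbb R^D$. With probability $1-p$, set $\Phi=0$ and $y=0$. Otherwise the observation is *active*, and is equally likely to be of either type:
$$\textit{plain: }\ \Phi=(b,0),\ y=1;\qquad\textit{tagged: }\ \Phi=(b,\sigma\sqrt\tau\,e_j),\ y=-1.$$
The tag $j\in\{1,\dots,D\}$ and the sign $\sigma\in\{\pm1\}$ are uniform and independent.

The two types cancel, so $\theta_*=0$. An update on a tagged observation, however, stores part of its label in coordinate $j$. If the observation is repeated before this trace fades, its residual is smaller. Plain observations leave no such trace, so they outweigh the tagged ones and the first coordinate drifts. We take $b$ so small that this coordinate remembers the entire run. A final phase with small steps then cannot repair it.

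### 4.2 Lower bound for all schedules

**Theorem 3.** *Let $g=D^\alpha$ for a positive integer $D$. Suppose that $2\leq H\leq2g^{1-\mu}$ and $256HB\leq g$, and let $\varepsilon\in(0,1]$. For every $(P,B)$-schedule with $\Gamma\geq\max\{g,128HL\}$, there is a problem in $\mathcal P$ with $\|\xi\|_\infty\leq\varepsilon$ such that*
$$\mathbb E\|\hat\theta-\theta_*\|_\Sigma^2\geq c\,\varepsilon^2\,\frac{H^2g^{2\nu-2}}{\log^4g}.$$

Here $H$ plays the role of the step-size spent per read. For $g$ of order $HB$, the bound is $\varepsilon^2g^{2\nu}/B^2$ up to logarithms, which matches Theorem 2.

## 5 Conclusion

We have determined how passes trade against buffer size for data-independent SGD schedules, on the hard problems where [1] obtains the minimax rate. The number of passes in [1] cannot be reduced until the buffer is polynomially large, and a single pass requires storing more than $\sqrt n$ observations.

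Several questions remain. (a) We count reads and memory, but not updates. Our upper bound uses up to $O(t_*^{1+r}\log^2n)$ updates, and we have not shown that $O(t_*)$ suffice. (b) Data-dependent step-sizes or signed combinations of iterates may cancel the bias, and are not covered by the lower bound. (c) We leave open the region $\mu\alpha\geq2r\alpha+1$ and the exact logarithmic factors.

# Appendix

- Section A bounds the risk of SGD run in an arbitrary fixed order.
- Section B deduces Theorem 2.
- Section C proves Theorem 3.
- Section D combines them to prove Theorem 1.

## A A general result for SGD in a fixed order

Let $T=2^J$ with $J\geq1$, and let $\Lambda=J+1$, $\gamma\leq1/2$ and $h=\gamma T\geq1$. Fix indices $i(0),\dots,i(T-1)$ and write $\phi_u=\Phi(x_{i(u)})$. Consider
$$\theta_{u+1}=\theta_u+\gamma\big(y_{i(u)}-\langle\theta_u,\phi_u\rangle\big)\phi_u,\qquad\theta_0=0.$$
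A bar denotes the average over $u=0,\dots,T-1$.

For $1\leq l\leq J$, let $m_l$ be $\gamma$ times the largest number of occurrences of one index in a dyadic interval of length $2^l$. Define
$$M=\sum_{l=1}^Jm_l\,(\mathrm{Id}+\gamma2^l\Sigma)^{-1},\qquad s(x)=\langle\Phi(x),M\Phi(x)\rangle.$$
The function $s$ measures the influence of an observation on its own later predictions.

**Proposition 1.** *If $\|s\|_\infty\leq c\Lambda^{-5}$, then*
$$\mathbb E\|\bar\theta-\theta_*\|_\Sigma^2\leq C\Big[h^{-2r}+m_Jh^{1/\alpha-1}+\|\xi\|_\infty^2\,\Lambda^2\,\mathbb E s(x)^2\Big].$$

### A.1 Proof principle

We equip trajectories with a discrete norm that has half a derivative in time. The choice of test function in Lemma 1 imitates Kaplan's argument for parabolic equations [14].

For trajectories $v,w\in\mathcal H^T$, let
$$a(v,w)=\gamma\sum_u\langle v_u,\Sigma w_u\rangle,\qquad\hat a(v,w)=\gamma\sum_u\langle v_u,\phi_u\rangle\langle w_u,\phi_u\rangle.$$

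For each dyadic interval $I$ of length at least $2$, let $\psi_I$ equal $-1$ on its first half, $+1$ on its second half, and $0$ elsewhere. Intervals of equal length form a *level*. We add one more level, consisting of a second copy of the full interval with $\psi_I\equiv1$. There are $\Lambda$ levels in all.

Every trajectory has the Haar expansion $v_u=\sum_I\psi_I(u)v[I]$, where $v[I]=|I|^{-1}\sum_u\psi_I(u)v_u$. Parseval's identity reads $\sum_u\|v_u\|^2=\sum_I|I|\,\|v[I]\|^2$. Let $\mathbb V$ be the space $\mathcal H^T$ with the Euclidean norm
$$\|v\|_{\mathbb V}^2=a(v,v)+\sum_I\|v[I]\|^2=\sum_I\big\langle v[I],(\mathrm{Id}+\gamma|I|\Sigma)\,v[I]\big\rangle.$$
Different levels are orthogonal in $\mathbb V$. The dual norm is $\|f\|_*=\sup\{\sum_u\langle f_u,w_u\rangle:\|w\|_{\mathbb V}\leq1\}$.

Since $\Sigma\preceq\mathrm{Id}$, $\gamma\leq1/2$ and $|I|\geq2$, we have $\|w\|_{\mathbb V}^2\leq\sum_u\|w_u\|^2$. By duality,
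$$\sum_u\|f_u\|^2\leq\|f\|_*^2. \tag{3}$$

Let $\Omega$ be the event that $|\hat a(v,w)-a(v,w)|\leq\Lambda^{-2}\|v\|_{\mathbb V}\|w\|_{\mathbb V}$ for all $v,w$. It depends only on the inputs. On $\Omega$ we have $\hat a(w,w)\leq2\|w\|_{\mathbb V}^2$.

### A.2 Deterministic stability

**Lemma 1.** *On $\Omega$, every solution of $v_{u+1}=v_u-\gamma\langle v_u,\phi_u\rangle\phi_u+f_u$ satisfies*
$$\|v\|_{\mathbb V}\leq C\Lambda\big(\|v_0\|+\|f\|_*\big). \tag{4}$$
*If $f_u=\gamma e_u\phi_u$ for real numbers $e_u$, then also*
$$\|f\|_*^2\leq2\gamma\sum_ue_u^2,\qquad\langle\bar v,(\mathrm{Id}+h\Sigma)\bar v\rangle\leq C\Big(\|v_0\|^2+\gamma\sum_ue_u^2\Big). \tag{5}$$

*Proof.* Write $V=\|v\|_{\mathbb V}$, $F=\|f\|_*$ and $Q=\hat a(v,v)$. Since $\gamma\leq1/2$,
$$\|v_{u+1}\|^2\leq\|v_u\|^2-\gamma\langle v_u,\phi_u\rangle^2+2\langle f_u,v_u\rangle+2\|f_u\|^2.$$
Summing and using (3) gives
$$Q\leq\|v_0\|^2+2FV+2F^2. \tag{6}$$

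Let $\chi_I(u)=|I|^{-1}\sum_{u'>u}\psi_I(u')$. This function is supported in $I$, is bounded by $1$, and changes by at most $1/|I|$ per step. Summation by parts gives $v[I]=\sum_u\chi_I(u)(v_{u+1}-v_u)$, with an extra term $v_0$ for the constant level. Setting $w_u=\sum_I\chi_I(u)v[I]$, we obtain
$$\sum_I\|v[I]\|^2=\langle v_0,\bar v\rangle+\sum_u\langle f_u,w_u\rangle-\hat a(v,w). \tag{7}$$

To bound $\|w\|_{\mathbb V}$, let $v'$ and $w'$ be the contributions to $v$ and $w$ of a single level, whose intervals have length $N$. Let $S$ be the sum of $\|v[I]\|^2$ over that level. We make three observations.

- Since $|\chi_I|\leq|\psi_I|$, we have $a(w',w')\leq a(v',v')$.
- By Parseval's identity, $\sum_{|I'|\geq N}\|w'[I']\|^2\leq N^{-1}\sum_u\|w'_u\|^2\leq S$.
- If $I'$ is strictly contained in an interval $I$ of the level, then $\|w'[I']\|\leq\frac{|I'|}{4N}\|v[I]\|$. Hence $\sum_{|I'|<N}\|w'[I']\|^2\leq S/16$.

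Thus $\|w'\|_{\mathbb V}^2\leq2\|v'\|_{\mathbb V}^2$. Cauchy–Schwarz over the levels gives $\|w\|_{\mathbb V}^2\leq2\Lambda V^2$.

On $\Omega$ we have $a(v,v)\leq Q+V^2/4$ and $\hat a(w,w)\leq4\Lambda V^2$. Together with (7), this yields
$$\tfrac34V^2\leq Q+V\big(\|v_0\|+\sqrt{2\Lambda}\,F+2\sqrt{\Lambda Q}\big).$$
Therefore $V^2\leq C\Lambda(Q+F^2+\|v_0\|^2)$. Inserting (6) and solving for $V$ proves (4).

Now let $f_u=\gamma e_u\phi_u$. The first bound in (5) follows from Cauchy–Schwarz. For the second, we use the classical inequality of [15], which holds on every event:
$$\|v_{u+1}\|^2\leq\|v_u\|^2+\gamma e_u^2-\gamma\langle v_u,\phi_u\rangle^2. \tag{8}$$
It follows by expanding the square and using $\gamma\|\phi_u\|^2\leq1$. With $\mathcal E=\|v_0\|^2+\gamma\sum_ue_u^2$, it gives $\|\bar v\|^2\leq\mathcal E$ and $Q\leq\mathcal E$. Finally, by (4),
$$h\|\bar v\|_\Sigma^2\leq a(v,v)\leq Q+\Lambda^{-2}V^2\leq C\mathcal E.\qquad\blacksquare$$

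### A.3 Probabilistic bound

Let $\hat a_i$ be the part of $\hat a$ that comes from the times $u$ with $i(u)=i$. Let $X_i$ be the positive semidefinite operator on $\mathbb V$ representing $\hat a_i$, and set $Z_i=X_i-\mathbb EX_i$. The $X_i$ are independent. The operator $\sum_i\mathbb EX_i\preceq\mathrm{Id}$ represents $a$, and $\Omega=\{\|\sum_iZ_i\|\leq\Lambda^{-2}\}$.

**Lemma 2.** *We have $\|X_i\|\leq2s(x_i)$. If $\|s\|_\infty\leq c\Lambda^{-5}$, then $\mathbb P(\Omega^c)\leq T^{-2}$.*

*Proof.* If $w$ lies in a single level with intervals of length $2^l$, then
$$\hat a_i(w,w)\leq m_l\sum_I\langle w[I],\Phi(x_i)\rangle^2\leq m_l\big\langle\Phi(x_i),(\mathrm{Id}+\gamma2^l\Sigma)^{-1}\Phi(x_i)\big\rangle\,\|w\|_{\mathbb V}^2.$$
The triangle inequality and Cauchy–Schwarz over the levels give the first claim. The factor $2$ accounts for the two levels of length $T$.

We use the matrix Bernstein inequality [17, Theorem 7.7.1], applied to both signs. For independent centered symmetric matrices with $\|Z_i\|\leq\eta$ and $\sum_i\mathbb EZ_i^2\preceq W$, and for $\delta\geq\|W\|^{1/2}+\eta/3$, it states that
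$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\geq\delta\Big)\leq8\,\frac{\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{\delta^2/2}{\|W\|+\eta\delta/3}\Big).$$
Take $\eta=2c\Lambda^{-5}$, $\delta=\Lambda^{-2}$ and $W=\eta(\sum_i\mathbb EX_i+\Pi)$, where $\Pi$ is any rank-one orthogonal projection. Then $\eta\leq\|W\|\leq2\eta$ and $\operatorname{tr}\sum_i\mathbb EX_i\leq\sum_I\gamma|I|=\Lambda h$. The probability is at most $8(1+\Lambda h)e^{-\Lambda/(10c)}$, which is at most $T^{-2}$ for $c$ small enough. $\blacksquare$

### A.4 Final steps of the proof

By (8), $\|\bar\theta\|^2\leq h$ always holds, and $\|\theta_*\|_\Sigma\leq1$. The event $\Omega^c$ therefore contributes at most $(2h+2)T^{-2}\leq1/h\leq h^{-2r}$ to the risk.

Let $\theta^h=(\mathrm{Id}+h\Sigma)^{-1}h\Sigma\theta_*$. By (A5),
$$\|\theta^h\|^2+h\|\theta^h-\theta_*\|_\Sigma^2=\langle\theta_*,h\Sigma(\mathrm{Id}+h\Sigma)^{-1}\theta_*\rangle\leq h^{1-2r}. \tag{9}$$
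It remains to bound $\bar\theta-\theta^h$ on $\Omega$. The trajectory $\theta_u-\theta^h$ follows SGD from $-\theta^h$ with labels
$$\langle\theta_*-\theta^h,\Phi(x_i)\rangle+\big(y_i-\mathbb E[y_i|x_i]\big)+\xi(x_i).$$
By linearity we treat the three terms separately, and attach the initial condition to the first.

**Approximation.** By (5) and (9), the first term contributes at most $Ch^{-2r}$.

**Noise.** Let $U:\mathbb R^n\to\mathcal H$ map the labels to the averaged iterate started at zero. On $\Omega$, (5) gives $UU^*\preceq Cm_J(\mathrm{Id}+h\Sigma)^{-1}$. Given the inputs, the noise variables are independent and centered, with variance at most one. By (A4), their contribution is at most
$$\operatorname{tr}(\Sigma UU^*)\leq Cm_Jh^{1/\alpha-1}.$$

**Misspecification.** Write $\varepsilon=\|\xi\|_\infty$, and let $v$ be the trajectory started at zero with labels $\xi(x_i)$. As in [16], we compare it with the semi-stochastic recursion
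$$z_{u+1}=(\mathrm{Id}-\gamma\Sigma)z_u+\gamma\xi(x_{i(u)})\phi_u,\qquad z_0=0.$$
We have $z=\sum_jz^j$, where the trajectories
$$z_u^j=\xi(x_j)M_{j,u}\Phi(x_j),\qquad M_{j,u}=\gamma\sum_{u'<u:\ i(u')=j}(\mathrm{Id}-\gamma\Sigma)^{u-1-u'},$$
are independent and centered.

Let $N_j\leq m_J/\gamma$ be the number of occurrences of $j$. On an eigenvector of $\Sigma$ with eigenvalue $\lambda$, the operator $\Sigma\bar M_j$ is at most $(N_j/T)\min\{1,h\lambda\}$. Summing over the eigenvalues and using (A4),
$$\mathbb E\|\bar z\|_\Sigma^2\leq\varepsilon^2\sum_j(N_j/T)^2\sum_\lambda\min\{1,h\lambda\}^2\leq m_Jh^{1/\alpha-1}. \tag{10}$$

Next, group the lags $d=u-1-u'$ into $\{0,1\}$ for $l=1$, and into $[2^{l-1},2^l)$ for $2\leq l\leq J$. The times in group $l$ are covered by two dyadic intervals of length $2^l$. On this group, $(1-\gamma\lambda)^d\leq2/(1+\gamma2^l\lambda)$. Hence $M_{j,u}\preceq4M$. These operators commute and $\sum_jM_{j,u}\Sigma\preceq\mathrm{Id}$, so
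$$|\langle z_u^j,\Phi(x_j)\rangle|\leq4\varepsilon s(x_j),\qquad\sum_j\mathbb E[z_u^j\otimes z_u^j]\preceq4\varepsilon^2M. \tag{11}$$

The difference $v-z$ solves the recursion of Lemma 1 with $f_u=\gamma(\Sigma-\phi_u\otimes\phi_u)z_u$. Its forcing has norm $\|f\|_*=\|\sum_iZ_iz\|_{\mathbb V}$, and
$$\sum_iZ_iz=\sum_{i\neq j}Z_iz^j-\sum_i(\mathbb EX_i)z^i+\sum_iX_iz^i. \tag{12}$$
Let $X_i'$ be a copy of $X_i$ that is independent of the data. Lemma 2 gives $\|X_iw\|_{\mathbb V}^2\leq2s(x_i)\hat a_i(w,w)$. Combining this with (11),
$$\Xi:=\sum_{i,j}\mathbb E\|X_i'z^j\|_{\mathbb V}^2\leq8\varepsilon^2h\,\mathbb Es(x)^2.$$
We now bound the three sums in (12).

- In the first sum, two terms are uncorrelated unless they have the same unordered pair of indices. Its mean square is at most $2\Xi$.
- The second sum has independent centered terms. By Jensen's inequality, its mean square is at most $\Xi$.
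- The third sum represents the forcing $\gamma e_u\phi_u$ with $e_u=\langle z_u^{i(u)},\phi_u\rangle$. By (5) and (11), its mean square on $\Omega$ is at most $32\varepsilon^2h\,\mathbb Es(x)^2$.

By (4), it follows that
$$\mathbb E\big[\mathbf 1_\Omega\|\bar v-\bar z\|_\Sigma^2\big]\leq h^{-1}\,\mathbb E\big[\mathbf 1_\Omega\|v-z\|_{\mathbb V}^2\big]\leq C\varepsilon^2\Lambda^2\,\mathbb Es(x)^2.$$
Together with (10), this proves Proposition 1. $\blacksquare$

## B Proof of Theorem 2

Let $q_\ell(x)=\langle\Phi(x),(\mathrm{Id}+\ell\Sigma)^{-1}\Phi(x)\rangle$. By (A2)–(A4), we have $q_\ell\leq\min\{1,\ell^{\mu-1}\}$ and $\mathbb Eq_\ell\leq\ell^{1/\alpha-1}$. Hence $(\mathbb Eq_\ell^2)^{1/2}\leq\min\{1,\ell^{\nu-1}\}$.

For sharded SGD, with $\ell=\gamma2^l$,
$$m_l=\begin{cases}\gamma&\text{if }2^l\leq B,\\ \ell/B&\text{if }B\leq2^l\leq kB,\\ g/B&\text{if }kB\leq2^l\leq kn,\\ \ell/n&\text{if }2^l\geq kn.\end{cases}$$
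Summing over $l$ gives
$$\|s\|_\infty\leq\Lambda\max\Big\{\gamma,\frac{g^\mu}B,\frac{h^\mu}n\Big\},\qquad(\mathbb Es^2)^{1/2}\leq\Lambda\max\Big\{\gamma,\frac{g^\nu}B,\frac{h^\nu}n\Big\}.$$
Proposition 1 therefore applies, with $m_J=h/n$. The remaining term $\Lambda^4h^{2\nu}/n^2=(\Lambda^4h^\mu/n)(h^{1/\alpha}/n)$ is at most $h^{1/\alpha}/n$. $\blacksquare$

## C Proof of Theorem 3

The output is linear in the labels, so it suffices to treat $\varepsilon=1$. Set
$$c_0=40^{-\alpha},\qquad p=g^{1/\alpha-\mu},\qquad\tau=c_0g^{\mu-1}.$$
Then $p\tau/D=c_0/g$ and $H^2g^{2\nu-2}=p\,(Hg^{\mu-1})^2\leq4p$.

Let $\omega_u=\sum_{v\geq u}\pi_v$, and call the update $u$ *early* if $\omega_u\geq1/8$. By (2), $\sum_u\omega_u\gamma_u\geq\Gamma/4$. The early updates therefore have total step-size at least $\Gamma/8$.

Call the observation $i$ *heavy* if $\sum_u\gamma_{u,i}>p\Gamma$, and *light* otherwise. There are at most $1/p$ heavy observations. At least one of the following events has probability at least $1/2$ over the randomness of the schedule:

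1. the heavy observations receive total step-size at least $\Gamma/16$ in early updates;
2. the light observations do.

### C.1 Schedules that concentrate on few observations

In the first case, take $\mathcal H=\mathbb R$ and $\Phi\equiv\sqrt\lambda$ with $\lambda=1/(2\Gamma)$, and let the labels be independent random signs. This problem is in $\mathcal P$, with $\theta_*=0$ and $\xi=0$.

Since $\prod_u(1-\lambda\gamma_u)\geq1/2$, we have $\sqrt\lambda\,\hat\theta=\sum_ia_iy_i$ with $a_i\geq\frac\lambda2\sum_u\omega_u\gamma_{u,i}$. On the first event, the $a_i$ of the heavy observations sum to at least $2^{-9}$. Cauchy–Schwarz gives $\sum_ia_i^2\geq2^{-18}p$. The risk is at least $2^{-19}p$, which proves the theorem in this case.

From now on, assume that the second event has probability at least $1/2$.

### C.2 Counting repetitions

Fix a realization of the schedule in the second event. Let $L_u$ be the number of reads before update $u$. Partition the early updates into *segments* on which the pair $(\lfloor\Gamma_u/g\rfloor,\lfloor L_u/B\rfloor)$ is constant. There are at most $1+\Gamma/g+L/B$ segments. Each has total step-size at most $2g$ and involves at most $2B$ observations.

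For each segment and each light observation $i$, cut the sequence $(\gamma_{u,i})_u$ greedily into consecutive *bursts* whose sums lie in $[H,H+1)$. This leaves a remainder smaller than $H$. All the remainders together sum to at most
$$2BH\Big(1+\frac\Gamma g+\frac LB\Big)\leq\frac{4HB\Gamma}g+2HL\leq\frac\Gamma{32}.$$
The bursts therefore have total weight at least $\Gamma/32$.

Since $\gamma_{u,i}\leq1$ and $H\geq2$, a burst of weight $m$ satisfies $\sum_{v<u}\gamma_{v,i}\gamma_{u,i}\geq m(m-1)/2\geq mH/4$. Hence
$$\sum_{i\text{ light}}\ \sum_{v<u\text{ in a common burst of }i}\gamma_{v,i}\gamma_{u,i}\ \geq\ \frac{H\Gamma}{128}. \tag{13}$$

### C.3 The drift at first order

We use Example 1 with $b^2=\beta=zc_0/(p\Gamma)$, for $z\in(0,1]$. Its covariance is
$$\Sigma=\operatorname{diag}\Big(\frac{zc_0}\Gamma,\ \frac{c_0}{2g}\mathrm{Id}_D\Big).$$
Using $\Gamma\geq g$, we find
$$\|\Phi\|^2\leq2c_0,\qquad\langle\Phi,\Sigma^{\mu-1}\Phi\rangle\leq3c_0^\mu,\qquad\operatorname{tr}\Sigma^{1/\alpha}\leq2c_0^{1/\alpha}.$$
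All three bounds are below one and $\theta_*=0$, so the problem is in $\mathcal P$.

Let $\zeta_u$ be $b$ times the first coordinate of $\theta_u$. Let $w_{u,j}$ be $\sqrt\tau$ times its coordinate along $e_j$, and let $A_j$ be the set of observations with tag $j$. The recursion becomes
$$\zeta_u=\zeta_{u-1}+\beta\sum_{i\text{ active}}\gamma_{u,i}\varrho_{u,i},\qquad w_{u,j}=w_{u-1,j}+\tau\sum_{i\in A_j}\gamma_{u,i}\sigma_i\varrho_{u,i}. \tag{14}$$
The residual $\varrho_{u,i}$ equals $1-\zeta_{u-1}$ for plain observations, and $-1-\zeta_{u-1}-\sigma_iw_{u-1,j}$ for $i\in A_j$.

As in lower bounds for oblivious methods [18], we view the iterates as polynomials in a parameter of the problem. Equations (14) define $\hat\zeta=\sum_u\pi_u\zeta_u$ for every complex $z$. Let
$$\mathcal G=\Big\{\sum_{i\text{ active}}\sum_u\gamma_{u,i}\leq5p\Gamma\Big\},\qquad\Psi(z)=\mathbb E[\mathbf 1_{\mathcal G}\,\hat\zeta].$$
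The law of the types, tags and signs does not depend on $z$, so $\Psi$ is a polynomial. For $z\in(0,1]$,
$$\mathbb E\|\hat\theta-\theta_*\|_\Sigma^2\geq p\,\mathbb E\hat\zeta^2\geq p\,\Psi(z)^2. \tag{15}$$

**Lemma 3.** *We have $|\Psi(z)|\leq1$ for $|z|\leq2$, and $\Psi'(0)\geq2^{-13}c_0^2Hg^{\mu-1}$.*

*Proof.* On $\mathcal G$, we show by induction that $|\zeta_u|\leq1$ and $|w_{u,j}|\leq2$. The value $w_{u,j}$ is a convex combination of $w_{u-1,j}$ and the numbers $-\sigma_i(1+\zeta_{u-1})$, so its modulus is at most $2$. All residuals up to time $u$ have modulus at most $4$. Hence $|\zeta_u|\leq4|\beta|\cdot5p\Gamma\leq40c_0\leq1$. This proves the first claim.

At $\beta=0$ we have $\zeta\equiv0$ and
$$w_{u-1,j}=-\tau\sum_{v<u}\sum_{i'\in A_j}\gamma_{v,i'}\sigma_{i'}\Pi^j_{v,u},\qquad\Pi^j_{v,u}=\prod_{v<v'<u}\Big(1-\tau\sum_{i''\in A_j}\gamma_{v',i''}\Big)\in[0,1].$$
The derivative of $\hat\zeta$ in $\beta$ at zero is $\sum_u\omega_u\sum_{i\text{ active}}\gamma_{u,i}\varrho_{u,i}$, with the residuals evaluated at $\beta=0$.

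The event $\mathcal G$ depends only on the schedule and on the set of active observations. Given these, every label has mean zero, so the labels drop out of the expected residuals. Averaging over the signs then keeps only the terms with $i'=i$. Writing $j(i)$ for the tag of $i$, we get
$$\Psi'(0)=\frac{c_0\tau}{p\Gamma}\ \mathbb E\sum_i\sum_{v<u}\omega_u\,\gamma_{u,i}\gamma_{v,i}\ \mathbf 1_{\mathcal G}\,\mathbf 1_{\{i\text{ tagged}\}}\,\Pi^{j(i)}_{v,u}. \tag{16}$$
Every term is nonnegative, so we may keep only those counted in (13).

Fix the schedule and one such term. Condition on $i$ being tagged, which has probability $p/2$. Since $i$ is light, $\mathcal G$ can fail only if the other active observations have total weight above $4p\Gamma$. By Markov's inequality, this has probability at most $1/4$. Since $v$ and $u$ lie in one burst of one segment,
$$\mathbb E\big[1-\Pi^{j(i)}_{v,u}\ \big|\ i\text{ tagged}\big]\leq\tau(H+1)+\tau\cdot\frac p{2D}\cdot2g\leq4c_0.$$
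The conditional mean of $\mathbf 1_{\mathcal G}\Pi^{j(i)}_{v,u}$ is thus at least $3/4-4c_0\geq1/2$.

We also have $\omega_u\geq1/8$, and (13) holds with probability at least $1/2$. Substituting into (16),
$$\Psi'(0)\geq\frac{c_0\tau}{p\Gamma}\cdot\frac12\cdot\frac18\cdot\frac{H\Gamma}{128}\cdot\frac p4=2^{-13}c_0^2Hg^{\mu-1}.\qquad\blacksquare$$

### C.4 From the derivative to the risk

Let $\Psi_d$ be the Taylor polynomial of $\Psi$ of degree $d$. By Lemma 3 and Cauchy's estimates, $|\Psi-\Psi_d|\leq2^{-d}$ on $[0,1]$.

Markov's inequality for polynomials states that $|R'(0)|\leq2d^2\max_{[0,1]}|R|$ for every real polynomial $R$ of degree at most $d$. Applying it to $\Psi_d$ gives
$$\Psi'(0)\leq2d^2\Big(\max_{[0,1]}|\Psi|+2^{-d}\Big).$$
Since $\Psi'(0)\geq c/g$, we can take $d=\lceil C\log g\rceil$ with $2d^22^{-d}\leq\Psi'(0)/2$. As $\Psi(0)=0$, some $z\in(0,1]$ satisfies
$$|\Psi(z)|\geq\frac{cHg^{\mu-1}}{\log^2g}.$$
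Inserting this into (15) proves Theorem 3. $\blacksquare$

## D Proof of Theorem 1

The definition of $h_B$ gives, for every $h>0$,
$$\frac{(hB/L)^{2\nu}}{B^2}=h^{-2r}\Big(\frac h{h_B}\Big)^{2r+2\nu}. \tag{17}$$

### D.1 Lower bound

**Statistical limit.** We first check that the classical bound $\mathcal R\geq ct_*^{-2r}$ holds for the class $\mathcal P$. Let $D=\lceil n^{1/(2r\alpha+1)}\rceil$, and let $\Phi=D^{(1-\alpha)/2}e_j$ with $j$ uniform in $\{1,\dots,D\}$. Let $y\in\{\pm1/2\}$ have conditional mean $\sigma_jD^{-r\alpha}/8$, where $\sigma\in\{\pm1\}^D$.

These problems are in $\mathcal P$. The Kullback–Leibler divergence between the $n$-sample laws of two neighboring sign vectors is at most $1/2$. Assouad's lemma [19, Theorem 2.12] then gives a risk of at least $cD^{-2r\alpha}\geq ct_*^{-2r}$ for every estimator.

It remains to treat the case $h:=\max\{L,h_B\}\leq t_*$. Fix a schedule.

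**Short runs.** Suppose $\Gamma\leq2^{\alpha+9}h$. Take $\Phi\equiv\sqrt\lambda$ and $y\equiv\lambda^r$, with $\lambda=2^{-\alpha-10}/h$. This problem is in $\mathcal P$. Every iterate predicts at most $\lambda\Gamma\cdot\lambda^r\leq\lambda^r/2$. The risk is therefore at least $\lambda^{2r}/4\geq ch^{-2r}$.

**Long runs.** Suppose $\Gamma>2^{\alpha+9}h$, and set
$$H_0=2h/L,\qquad g=\big\lceil(256H_0B)^{1/\alpha}\big\rceil^\alpha,\qquad H=\min\{H_0,2g^{1-\mu}\}.$$
Then $256H_0B\leq g\leq2^{\alpha+8}H_0B\leq2^{\alpha+9}h$ and $128HL\leq256h$. So Theorem 3 applies, and $\log g\leq C\log n$.

- If $H=H_0$, then $H^2g^{2\nu-2}\geq ch^{-2r}$, by (17) and $h\geq h_B$.
- Otherwise $H^2g^{2\nu-2}=4g^{1/\alpha-\mu}\geq ch^{-2r}$, because $\mu-1/\alpha<2r$.

In both cases the risk is at least $ch^{-2r}/\log^4n$.

### D.2 Upper bound

**Without replay.** Suppose $\min\{t_*,h_B\}<L$, so that $h_*=\min\{t_*,L\}$. We use [1, Theorem 1]. Under (1) and (A1)–(A5), it states that averaged SGD with step-size $1/4$, sampling with replacement from $n'$ observations for $\Theta(n'^{\alpha/(2r\alpha+1)})$ iterations, has risk $O(n'^{-2r\alpha/(2r\alpha+1)})$.

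Apply it to the first $n'=\lfloor h_*^{2r+1/\alpha}\rfloor\leq n$ observations, with $\lfloor h_*\rfloor\leq L$ iterations. This is a $(P,1)$-schedule with risk at most $Ch_*^{-2r}$.

**With replay.** Suppose $h:=\min\{t_*,h_B\}\geq L$, so that $h=h_*$. Round $n$, $P$ and $B$ down to powers of two, which affects only constants. Run sharded SGD with $k$ the smallest power of two such that
$$\gamma=\frac h{kL}\leq\frac{h^{-r}}{\log^2n}.$$
Then $T\leq2h^{1+r}\log^2n$, $\Lambda\leq C\log n$ and $g=hB/L\leq h$. By (17),
$$\Big(\frac{g^\mu}B\Big)^2=g^{\mu-1/\alpha}\,\frac{g^{2\nu}}{B^2}\leq Ch^{\mu-1/\alpha-2r},\qquad\frac{h^\mu}n\leq Cn^{\frac{\mu\alpha}{2r\alpha+1}-1}.$$
By (1), both quantities are polynomially small in $n$, and so is $\gamma$. Theorem 2 therefore applies for $n\geq C$. Since $h\leq t_*$, we have $h^{1/\alpha}/n\leq Ch^{-2r}$, and the risk is at most
$$Ch^{-2r}\Big[1+\Big(\frac h{h_B}\Big)^{2r+2\nu}\log^4n\Big].$$
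This proves the upper bound.

Finally, $B_*^{1-\nu}=t_*^{r+\nu}/n^\nu$. The condition $P^\nu B^{1-\nu}\geq B_*^{1-\nu}\log^2n$ is therefore equivalent to $(h_B/t_*)^{2r+2\nu}\geq\log^4n$. Under it, $h_*=t_*$, and both cases above give a risk of at most $Ct_*^{-2r}$. This matches the statistical limit. $\blacksquare$
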